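# SHARP LIMITS ON THE RATE OF FOLLOWING THE REGULARIZED CENTRAL PATH OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li locate the least 2-norm solution of a linear program by tracing a regularized central path with barrier parameter $\mu$ and Tikhonov weight $\mu^p$, $0<p<1$. We determine the best asymptotic rate at which this path can be followed, when each step is a curve that stays in their neighborhood and in an affine subspace of dimension $d$. For the worst solvable program, the number of steps needed to reach $\mu$ is of order $\mu^{p-1/(d+1)}$ if $d<1/p-1$, of order $\log(1/\mu)$ if $1/p-1\le d<g(p)$, and bounded if $d\ge g(p)$. The constants depend on the program, but the threshold $g(p)$ is explicit and depends only on $p$. For polynomial steps of degree $d$, the same result holds with $g(p)$ replaced by the denominator of $(1-p)/2$. In this model, superlinear convergence on all solvable programs requires three directions per step, and three suffice only for $p=1/3$. In that case a cubic Taylor method attains it locally. If the two parameters may vary independently, two directions suffice and one does not.

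**Key words.** Linear programming, regularized central path, least 2-norm solution, lower bound, superlinear convergence.

**AMS subject classifications.** 90C05, 90C33, 90C51, 90C60

## 1. Introduction.

We study the pair of linear programs

$$\min\{c^Tx:\ Ax\ge b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty\le c,\ y\ge0\},\tag{1.1}$$

where $A\in R^{m\times n}$. Our only standing assumption is that they are solvable. Their optimal solutions of least 2-norm are denoted by $x^*$ and $y^*$.

The classical way to compute $x^*$ is to add a small quadratic term to the objective [7, 13]. Zhao and Li [16] combined this idea with a logarithmic barrier. They gave the barrier the weight $\mu$ and the quadratic terms the weight $\theta=\mu^p$, and proved that a Newton method following the resulting regularized central path converges to $(x^*,y^*)$. They asked how fast it converges, and whether some modification converges superlinearly or quadratically.

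For the ordinary central path such questions are well understood. Straight steps give quadratic convergence on linear programs [15]. On monotone linear complementarity problems (LCPs) without a strictly complementary solution, the usual Newton steps converge only linearly; see Ye and Anstreicher [14] and Monteiro and Wright [9]. Higher-order steps restore superlinear convergence, as shown by Stoer, Wechs and Mizuno [11] and Sturm [12]. Related questions for semidefinite programs are studied in [8]. The closest earlier work is that of Lin [6], who gave a superlinearly convergent high-order method for regularized central paths of monotone LCPs. To our knowledge, neither the least order that such a method needs nor the best rate available at lower orders has been determined.

The purpose of this paper is to determine both. Following Allamigeon et al. [1, 2], we count the pieces of a trajectory that stays in a neighborhood of the path. Their pieces are line segments. Ours may be arbitrary curves in affine subspaces of dimension $d$, so the lower bounds apply however the $d$ search directions are computed and combined. We also treat polynomial curves of degree $d$, which are the steps of Taylor methods.

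In each model we obtain matching upper and lower bounds for every $p$ and $d$. As $d$ grows, the best rate passes from sublinear to linear to superlinear, and the last transition depends on the arithmetic of $p$. For the value $p=0.99$ used in the experiments of [16], it occurs at five directions, or at polynomial degree 200. For irrational $p$, no polynomial degree is enough. For $p=1/3$, cubic curves suffice, and no other exponent does as well.

The bounds are asymptotic statements about a fixed program. The upper bounds assert the existence of trajectories, and we give an algorithm only for the superlinear case of the polynomial model.

The main theorem is stated in the next section. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 gives the algorithm. Section 6 treats independent parameters $\mu$ and $\theta$, and Section 7 concludes.

Throughout, $e$ is the vector of ones, $U=\mathrm{diag}(u)$, and $\|\cdot\|$ is the 2-norm. The symbols $C$, $O$ and $\Omega$ involve constants that may depend on the program, on $p$ and $d$, and on the width of the neighborhood, but not on $\mu$ or $\theta$. For positive quantities, $a\asymp b$ means that $a/b$ and $b/a$ are bounded by such a constant. Estimates in $\mu$ are meant for all sufficiently small $\mu$.

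## 2. Regularized central path.

Let $N=m+n$, $u=(x,y)$, $v=(s,z)$ and $w=(u,v)$, where $s$ and $z$ are the dual and primal slacks. Put $u^*=(x^*,y^*)$ and

$$M=\begin{bmatrix}O&-A^T\\A&O\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix},\qquad r_\theta(w)=v-(M+\theta I)u-q.$$

The matrix $M+\theta I$ is positive definite for $\theta>0$. Hence, for any vector $r$, and for $a>0$ or $a=0$, the system

$$Uv=a,\qquad r_\theta(w)=r,\qquad w\ge0\tag{2.1}$$

has exactly one solution. For $a>0$ this solution is smooth in $(a,r,\theta)$; see [4, 5].

Fix $p\in(0,1)$ and let $\mathcal F_\mu(w)=(Uv-\mu e,\ r_{\mu^p}(w))$. The regularized central path $w(\mu)$ is the positive zero of $\mathcal F_\mu$. The neighborhood used in [16] is

$$\mathcal N_\beta(\mu)=\{w>0:\ \|\mathcal F_\mu(w)\|_\infty\le\beta\mu\},\qquad 0<\beta<1.$$

For $K\ge1$ we also use the sets

$$\mathcal W_K(\mu)=\{w>0:\ K^{-1}\mu e\le Uv\le K\mu e,\ \ \|r_{\mu^p}(w)\|_\infty\le K\mu\},$$

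$$\mathcal V_K(\mu,\theta)=\{w>0:\ K^{-1}\mu e\le Uv\le K\mu e,\ \ \|r_\theta(w)\|_\infty\le K\sqrt{\mu\theta}\}.$$

If $\mu\le1$ and $K\ge1/(1-\beta)$, then $\mathcal N_\beta(\mu)\subseteq\mathcal W_K(\mu)\subseteq\mathcal V_K(\mu,\mu^p)$.

**DEFINITION 2.1.** *A step in $\mathcal W_K$ is a continuous curve $(w_\tau,\mu_\tau)$, $\tau\in[0,1]$, with $\mu_\tau>0$ and $w_\tau\in\mathcal W_K(\mu_\tau)$ for all $\tau$. It has dimension $d$ if all $w_\tau$ lie in one affine subspace of dimension at most $d$. It has degree $d$ if $w_\tau$ is a polynomial in $\tau$ of degree at most $d$. A chain is a finite sequence of steps, each starting where the previous one ends. Steps and chains in $\mathcal N_\beta$ are defined in the same way.*

A step of degree $d$ has dimension $d$. An iteration with a fixed number of predictors and correctors counts as a fixed number of steps.

Let $\alpha=(1-p)/2$, and define the finite set

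$$\Gamma=\big(p\mathbb Z\cap(0,1]\big)\ \cup\ \big((\alpha+p\mathbb Z)\cap[\alpha,1]\big)\ \cup\ \big((1+p\mathbb Z)\cap[\alpha,1]\big).$$

The three cosets are distinct unless $1/p$ is an integer. Counting gives

$$g(p):=|\Gamma|=\begin{cases}1/p&\text{if $1/p$ is an odd integer},\\ 3/(2p)+1&\text{if $1/p$ is an even integer},\\ \lfloor1/p\rfloor+2\lfloor(1+p)/(2p)\rfloor+2&\text{otherwise}.\end{cases}$$

Let $D(p)$ be the denominator of $\alpha$ in lowest terms, with $D(p)=\infty$ for irrational $p$. Then $1/p\le g(p)\le D(p)$. Our main result is the following.

**THEOREM 2.1.** *Let $p\in(0,1)$ and let $d\ge1$ be an integer. Consider either steps of dimension $d$, with $d^*=g(p)$, or steps of degree $d$, with $d^*=D(p)$. Put*

$$\Psi(\mu)=\begin{cases}\mu^{\,p-1/(d+1)}&\text{if }d<1/p-1,\\ \log(1/\mu)&\text{if }1/p-1\le d<d^*,\\ 1&\text{if }d\ge d^*.\end{cases}$$

*(i) There is a solvable program with rational data, depending only on $\lceil1/p\rceil$, with the following properties for every $K\ge1$. Every chain in $\mathcal W_K$ from the parameter value $1$ to the value $\mu$ has $\Omega(\Psi(\mu))$ steps. Moreover, $\|x-x^*\|=\Omega(\mu^\alpha)$ throughout $\mathcal W_K(\mu)$.*

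*(ii) For every solvable program and every $\beta\in(0,1)$, there is a chain in $\mathcal N_\beta$ from $(w(1),1)$ to the parameter value $\mu$ with $O(\Psi(\mu))$ steps.*

Thus, if $d<d^*$, the error after $k$ steps on the program in (i) is at least $C^{-k}$ for large $k$. This excludes even R-superlinear convergence. Some values of the thresholds are listed in Table 2.1. Both $g(p)$ and $D(p)$ are at least 4 unless $p=1/3$.

TABLE 2.1

| $p$ | $1/5$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ | $1/\sqrt2$ | $0.99$ |
|---|---|---|---|---|---|---|---|
| least $d$ for a linear rate | 4 | 3 | 2 | 2 | 1 | 1 | 1 |
| $g(p)$ | 5 | 7 | 3 | 6 | 4 | 5 | 5 |
| $D(p)$ | 5 | 8 | 3 | 10 | 4 | $\infty$ | 200 |

We now collect some estimates. Let $(\bar u(\theta),\bar v(\theta))$ solve (2.1) with $a=r=0$, and put $v^*=Mu^*+q$. Since $M$ is skew-symmetric,

$$0\ge(\bar u-u^*)^T(\bar v-v^*)=\theta\,\bar u^T(\bar u-u^*).$$

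Hence $\|\bar u(\theta)\|\le\|u^*\|$. Every accumulation point as $\theta\to0$ is optimal, so $\bar u(\theta)\to u^*$.

Each complementary basis is feasible on a set of values of $\theta$ given by finitely many polynomial inequalities. One basis is therefore feasible for all small $\theta$. For these $\theta$, the function $\bar u$ is rational and has no pole at $0$. In particular, $\bar u(\theta)=u^*+O(\theta)$.

**LEMMA 2.1.** *Let $0<\mu\le\theta\le1$.*

*(i) If $w\in\mathcal V_K(\mu,\theta)$, then $\|u-\bar u(\theta)\|\le C\sqrt{\mu/\theta}$.*

*(ii) If $w,w'\in\mathcal V_K(\mu,\theta)$, then $w_i\asymp w_i'$ for all $i$.*

*(iii) If $w\in\mathcal N_\varepsilon(\mu)$, then $\|\mathcal F_\mu\|_\infty\le(\varepsilon+N\varepsilon^2)\mu$ on the segment joining $w$ and $w(\mu)$.*

*Proof.* The differences between two points, and between their residuals $r_\theta$, satisfy

$$\Delta u^T\Delta v=\theta\|\Delta u\|^2+\Delta u^T\Delta r\ge-\|\Delta r\|^2/(4\theta).\tag{2.2}$$

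For the points $w$ and $(\bar u,\bar v)$, the left side is at most $u^Tv\le NK\mu$. Solving the resulting quadratic inequality for $\|\Delta u\|$ gives (i).

For $w$ and $w'$, (2.2) gives $u^Tv'+u'^Tv\le C\mu$. Dividing each term by $u_i'v_i'\ge\mu/K$ shows that $w\le Cw'$, and (ii) follows by symmetry.

For (iii), take $\theta=\mu^p$ and $w'=w(\mu)$. The arithmetic–geometric mean inequality gives

$$\Delta u_i\Delta v_i\le(\sqrt{u_iv_i}-\sqrt\mu)^2\le\varepsilon^2\mu.$$

By (2.2) the sum of these terms is at least $-N\varepsilon^2\mu$, so $|\Delta u_i\Delta v_i|\le2N\varepsilon^2\mu$. Along the segment the residual is affine, and the $i$th product equals $(1-\tau)u_iv_i+\tau\mu-\tau(1-\tau)\Delta u_i\Delta v_i$. This proves (iii). □

Part (i) shows that

$$\|u-u^*\|=O(\mu^p+\mu^\alpha)\qquad\text{on }\mathcal W_K(\mu).\tag{2.3}$$

Thus the points of $\mathcal W_K(\mu)$ are uniformly bounded, and all their components are at least $\mu/C$.

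*Remark 2.1.* Each iteration of Algorithm 3.1 in [16] with $\mu^k\le1$ is a step of dimension one in some fixed $\mathcal W_K$. Its Newton segment joins two points of $\mathcal N_\beta(\mu^k)$, so Lemma 2.1(ii) applies. It then reduces $\mu$ by a bounded factor at a fixed point, where the residual is affine in $\theta$.

## 3. Lower bounds.

Let $\ell=\lceil1/p\rceil\ge2$. We have the expansion

$$\frac{t(t-1)}{1+t^2}=\sum_{k\ge1}\varepsilon_kt^k,\qquad\varepsilon_k=(-1)^{\lfloor k/2\rfloor+1}.$$

For $j=1,\dots,\ell$, let $h^j\in R^\ell$ solve the Vandermonde system

$$\sum_{i=1}^\ell h_i^j\,i^{-k}=\begin{cases}\varepsilon_j&\text{if }k=j,\\0&\text{if }k\ne j,\end{cases}\qquad k=1,\dots,\ell.\tag{3.1}$$

Every entry of $h^\ell$ is nonzero. Otherwise the first $\ell-1$ equations would force the remaining entries to vanish.

Our program is the direct sum of blocks numbered $0,\dots,\ell$. For $j\ge1$, block $j$ has variables $x\in R^\ell$ and $\xi\in R$, and reads

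$$\min\Big\{\sum_{i=1}^\ell ix_i+(e^Th^j)\,\xi:\ \ ix_i+h_i^j\xi\ge i\ \ (i=1,\dots,\ell),\ \ x\ge0,\ \xi\ge0\Big\}.\tag{3.2}$$

Block $0$ is the same problem with the variable $\xi$ removed.

**LEMMA 3.1.** *For this program, let $\theta=\mu^p$ and $Q(\theta)=\prod_{i=1}^\ell(i^2+\theta^2)$. The following statements hold uniformly on $\mathcal W_K(\mu)$, with affine functions that do not depend on $\mu$.*

*(i) For $k=0,\dots,2\ell$, some affine function of $w$ equals $\theta^k/Q(\theta)+O(\mu)$.*

*(ii) The variable $\xi$ of block $j$ is zero in $x^*$, and satisfies $\xi\asymp\mu^{\max\{1-jp,\ \alpha\}}$.*

*(iii) For every $\lambda\in\Gamma\cup\{0\}$, some affine function $f_\lambda$ satisfies $f_\lambda(w)\asymp\mu^\lambda$.*

*Proof.* Fix a block and write $h=h^j$, omitting all terms in $\xi$ when $j=0$. The point $x=y=e$, $\xi=0$ is optimal. By complementarity, $y=e$ is the only dual solution, and every primal solution has $x_i=1-h_i\xi/i$. The squared norm of such a primal solution is

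$$\ell-2\xi\sum_ih_i/i+\xi^2\Big(1+\sum_ih_i^2/i^2\Big).$$

By (3.1), $\sum_ih_i/i$ is $-1$ or $0$. Hence the least norm is attained at $\xi=0$.

By (2.3), $x\to e$, $y\to e$ and $\xi\to0$ as $\mu\to0$. The slacks complementary to $x_i$ and $y_i$ are therefore $\asymp\mu$, and the bound on the residual gives

$$\theta x_i-iy_i=-i+O(\mu),\qquad ix_i+\theta y_i=i-h_i\xi+O(\mu).$$

Solving these equations, we obtain

$$x_i=\frac{i(i-\theta)-ih_i\xi}{i^2+\theta^2}+O(\mu),\qquad y_i=\frac{i(i+\theta)-\theta h_i\xi}{i^2+\theta^2}+O(\mu).\tag{3.3}$$

By partial fractions, the functions $1/(i^2+\theta^2)$ and $\theta/(i^2+\theta^2)$ span all quotients $P/Q$ with $\deg P<2\ell$. Together with the constants they span those with $\deg P\le2\ell$. Applying (3.3) to block $0$ proves (i).

Let $s_\xi$ be the slack complementary to $\xi$ in block $j\ge1$. It equals $h^T(e-y)+\theta\xi+O(\mu)$, so by (3.3),

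$$s_\xi=\sum_ih_i\frac{\theta(\theta-i)}{i^2+\theta^2}+\theta\xi\Big(1+\sum_i\frac{h_i^2}{i^2+\theta^2}\Big)+O(\mu).$$

By (3.1), the first sum is $\theta^j+O(\theta^{\ell+1})$. Since $\xi s_\xi\asymp\mu$ and $\xi\to0$, the term $O(\mu)$ is negligible compared with $s_\xi$. Hence $\xi(\theta^j+\theta\xi)\asymp\mu$, that is,

$$\xi\asymp\min\{\mu/\theta^j,\ \sqrt{\mu/\theta}\}.$$

This proves (ii). In particular, $\xi\asymp\mu^\alpha$ in block $\ell$.

We turn to (iii). For $\lambda=0$ use a constant, and for $\lambda=1$ use the slack of $x_1$. For $\lambda=kp<1$ use (i). For $\lambda=1-jp\ge\alpha$ with $j\ge1$, use (ii).

It remains to treat $\lambda=\alpha+kp<1$ with $k\ge0$, in which case $k<\ell$. Subtract the equations (3.3) for block $\ell$ from those for block $0$. Since every $h_i^\ell$ is nonzero, we obtain linear functions of $w$ that equal $\xi/(i^2+\theta^2)$ and $\xi\theta/(i^2+\theta^2)$ up to $O(\mu)$, for every $i$. A linear combination of them equals $\xi\theta^k/Q(\theta)+O(\mu)\asymp\mu^\lambda$. □

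The next two lemmas limit the range over which one step can reproduce these powers.

**LEMMA 3.2.** *Let $\lambda_0<\dots<\lambda_{d+1}$ and $C\ge1$. Let $f_0,\dots,f_{d+1}$ be affine functions on an affine space $L$ of dimension at most $d$. Suppose that for each $t\in[a,b]\subset(0,\infty)$, some $w\in L$ satisfies*

$$C^{-1}t^{\lambda_j}\le f_j(w)\le Ct^{\lambda_j}\qquad(j=0,\dots,d+1).$$

*Then $b/a$ is bounded in terms of $C$ and the $\lambda_j$.*

*Proof.* Put $\kappa=(b/a)^{1/(d+1)}$, and choose a point $w^i$ for each $t=a\kappa^i$, $i=0,\dots,d+1$. These $d+2$ points are affinely dependent, so the matrix with entries $f_j(w^i)/a^{\lambda_j}$ is singular.

In its determinant, the term of a permutation $\pi$ has absolute value within a factor $C^{d+2}$ of $\kappa^{\sum_i i\lambda_{\pi(i)}}$. By the rearrangement inequality, the identity is the only permutation that maximizes the exponent. For large $\kappa$ its term exceeds all the others together, contradicting singularity. □

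**LEMMA 3.3.** *Suppose that $d<D(p)$. Let $f_1$ and $f_2$ be polynomials of degree at most $d$ that are positive on a compact interval and satisfy $|\log f_1-\alpha\log f_2|\le C$ there. Then $\max f_2/\min f_2$ on this interval is bounded in terms of $C$, $d$ and $p$.*

*Proof.* We may assume that $f_2$ is not constant. Let $Z$ be the set of complex roots of $f_1f_2$. Given $\tau$, let $a$ be a nearest point to $\tau$ among their real parts. For each $\zeta\in Z$ we have $|\tau-a|\le|\tau-\zeta|$, so the triangle inequality gives

$$\tfrac12\max\{|\tau-a|,|a-\zeta|\}\le|\tau-\zeta|\le2\max\{|\tau-a|,|a-\zeta|\}.$$

Divide the interval into $O(d^2)$ subintervals on which $a$ is fixed and each maximum is attained by a fixed argument. On one subinterval, $f_1$ and $f_2$ agree, within factors $2^d$, with constant multiples of $|\tau-a|^i$ and $|\tau-a|^j$, for some integers $0\le i,j\le d$.

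If $j=0$, then $f_2$ varies by a bounded factor. If $j\ge1$, then $|i-\alpha j|$ is bounded below in terms of $d$ and $p$, because $d<D(p)$. The hypothesis then bounds the oscillation of $\log|\tau-a|$, and hence that of $\log f_2$. Summing over the subintervals completes the proof. □

*Proof of Theorem 2.1(i).* The bound on $\|x-x^*\|$ follows from Lemma 3.1(ii) with $j=\ell$. If $d\ge d^*$ there is nothing more to prove. Choose $\mu_0$ such that the estimates of Lemma 3.1 hold on $(0,\mu_0]$.

Suppose that $d<d^*$, and that the parameter values of one step cover $[a,b]\subseteq(0,\mu_0]$. For steps of dimension $d$, the set $\Gamma\cup\{0\}$ has at least $d+2$ elements, so Lemmas 3.1(iii) and 3.2 bound $b/a$. For steps of degree $d$, restrict $\tau$ to an interval that is mapped onto $[a,b]$. Lemma 3.3, applied to the affine functions of Lemma 3.1(iii) with exponents $\alpha$ and $1$, again bounds $b/a$. In both cases $\Omega(\log(1/\mu))$ steps are needed.

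Now suppose that $d<1/p-1$. Consider the part of one step on which $\mu_\tau\in[\mu,2\mu]$. There the values $\theta=\mu_\tau^p$ fill an interval $J$. The $d+2$ affine functions of Lemma 3.1(i) with $k\le d+1$ are linearly dependent on the affine subspace of the step. Hence there are numbers $a_k$ with $\max_k|a_k|=1$ and

$$\Big|\sum_{k=0}^{d+1}a_k\theta^k\Big|\le C\mu\qquad(\theta\in J).$$

If $J$ has length $|J|>0$, Lagrange interpolation at $d+2$ equally spaced points of $J$ bounds every $|a_k|$ by $C\mu/|J|^{d+1}$. Thus $|J|\le C\mu^{1/(d+1)}$. The intervals $J$ of all the steps cover $[\mu^p,(2\mu)^p]$, so their number is $\Omega(\mu^{p-1/(d+1)})$. □

*Remark 3.1.* The sublinear bound uses only block $0$, which has a unique nondegenerate solution.

*Remark 3.2.* For $p=0.99$ and $\mu=10^{-8}$ we have $\mu^\alpha\approx0.91201$. This number appears repeatedly among the dual components in [16, Table 6.2], which suggests that the exponent $\alpha$ also occurs in ordinary test problems.

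## 4. Upper bounds.

We first show that no program needs an exponent beyond those exhibited in Section 3. The proof works over a field of formal series, a device used for the ordinary central path in [1].

**THEOREM 4.1.** *For every solvable program and every $p\in(0,1)$, there are vectors $w^{(\lambda)}\in R^{2N}$ such that*

$$\hat w(\mu)=\sum_{\lambda\in\Gamma\cup\{0\}}\mu^\lambda w^{(\lambda)}$$

*is positive for small $\mu$ and satisfies $\mathcal F_\mu(\hat w(\mu))=o(\mu)$.*

*Proof.* Let $\mathbb K$ be the field of formal series $\sum_\lambda a_\lambda\mu^\lambda$ with real coefficients, real exponents and well-ordered support. A nonzero series is positive if its leading coefficient, that of the least exponent, is positive. This field is real closed [10]. By the Tarski–Seidenberg principle [3], first-order statements about ordered fields with real parameters transfer from $R$ to $\mathbb K$.

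We transfer the solvability of (2.1), together with Lemma 2.1(i). With $\theta=\mu^p$, this gives a positive $w=(u,v)\in\mathbb K^{2N}$ such that

$$Uv=\mu e,\qquad v=(M+\theta I)u+q,\qquad\|u-\bar u(\theta)\|^2\le C\mu^{2\alpha}.\tag{4.1}$$

Here $\bar u$ is the rational function described in Section 2, so $\bar u(\theta)$ is a power series in $\mu^p$. It follows that every exponent below $\alpha$ in $u$ is a nonnegative integer multiple of $p$. The same then holds for $v$. If $\lambda_i$ is the leading exponent of $u_i$, then that of $v_i$ is $1-\lambda_i$, and both lie in $[0,1]$.

Let

$$E=p\mathbb Z\ \cup\ (\alpha+p\mathbb Z)\ \cup\ (1+p\mathbb Z).$$

This set is invariant under translation by $p$. It is also invariant under $\lambda\mapsto1-\lambda$, since $1-\alpha=\alpha+p$. Write $w=w'+w''$, where $w'$ collects the terms whose exponents lie in $E$. By translation invariance, the linear equation in (4.1) splits into

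$$v'=(M+\theta I)u'+q,\qquad v''=(M+\theta I)u''.$$

By skew-symmetry,

$$u''^Tv''=\mu^p\|u''\|^2.\tag{4.2}$$

Let $k$ be the number of indices $i$ with $\lambda_i\notin E$. For such an index, both $u_i''$ and $v_i''$ retain the leading terms of $u_i$ and $v_i$. For any other index, both lose them. The left side of (4.2) is therefore $k\mu$ plus terms of higher exponent.

If $k>0$, then $\|u''\|^2$ has leading exponent $1-p=2\alpha$. Leading terms do not cancel in a sum of squares, so some $u_i''$ has leading exponent $\alpha$. This is impossible, because $\alpha\in E$. Hence $k=0$.

Let $\hat w$ consist of the terms of $w'$ with exponents at most $1$. These exponents lie in $\Gamma\cup\{0\}$, so $\hat w$ is a finite sum and defines a real function of $\mu$. It contains the leading term of every component of $w$. Thus it is positive for small $\mu$, and $\hat u_i\hat v_i=\mu+o(\mu)$.

Finally, $r_\theta(w')=0$, and all exponents of $w'-\hat w$ exceed $1$. The finite sum $r_\theta(\hat w)$ is therefore $o(\mu)$. □

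Combining this result with Lemma 2.1(ii), we obtain the following.

**COROLLARY 4.1.** *For every solvable program there are $\lambda_1,\dots,\lambda_N\in\Gamma\cup\{0\}$ such that $u_i\asymp\mu^{\lambda_i}$ and $v_i\asymp\mu^{1-\lambda_i}$ on $\mathcal W_K(\mu)$.*

For $d<d^*$ we need another construction. The derivatives of the path with respect to $\theta$ may be unbounded, so we approximate a different curve through the current point.

**LEMMA 4.1.** *For every solvable program, every $d\ge1$ and every $\beta\in(0,1)$, there is $\eta>0$ with the following property. For all small $\mu_0$, two steps of degree $d$ in $\mathcal N_\beta$ lead from $(w(\mu_0),\mu_0)$ to $(w(\mu_1),\mu_1)$, where*

$$\mu_0^p-\mu_1^p=\eta\min\{\mu_0^p,\ \mu_0^{1/(d+1)}\}.$$

*Proof.* The matrix $B(\theta)=[\,M+\theta I,\ -I,\ q\,]$ has rank $N$. For each set of $N+1$ columns, Cramer's rule gives a polynomial vector $\phi(\theta)$ in its kernel, whose entries on that set are signed maximal minors and whose other entries are zero. Discard the vectors that vanish identically, include both signs of the others, and divide each by a power of $\theta$ so that $\phi(0)\ne0$. This gives a finite family.

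Let $\theta_0=\mu_0^p$ and $w^0=w(\mu_0)$. An extreme ray of the cone $\ker B(\theta_0)\cap R_+^{2N+1}$ is supported on a minimal dependent set of columns. It is therefore spanned by one of the vectors $\phi(\theta_0)$. Hence

$$(w^0,1)=\sum_\phi a_\phi\,\phi(\theta_0),\qquad a_\phi>0,\quad\phi(\theta_0)\ge0,$$

where the sum runs over a subfamily. The vector $w^0$ is bounded, and $\|\phi(\theta_0)\|$ is bounded below for small $\theta_0$. Thus $a_\phi\le C$.

Put $G(\theta)=\sum_\phi a_\phi\phi(\theta)$, and consider $\theta\in[\mu_1^p,\theta_0]\subseteq[(1-\eta)\theta_0,\theta_0]$. The constants below do not depend on $\eta$, provided that $\eta$ is small.

Each nonzero entry of each $\phi$ is a power of $\theta$ times a polynomial that does not vanish at $0$. It therefore changes by a factor $1+O(\eta)$ on this interval. Since all the summands are nonnegative, the same is true of each entry of $G$. In particular, the last entry of $G$ is at least $1/2$.

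Divide the first $2N$ entries of $G$ by the last one, and call the result $\tilde w(\theta)$. Then

$$r_\theta(\tilde w(\theta))=0,\qquad\tilde w_i(\theta)=(1+O(\eta))\,w_i^0,\qquad\|\tilde w^{(d+1)}(\theta)\|\le C.$$

The last bound holds because $G$ has bounded degree and bounded coefficients.

Let $P$ be the Taylor polynomial of $\tilde w$ of degree $d$ at $\theta_0$. By the choice of $\mu_1$, we have $\|P-\tilde w\|\le C\eta\mu_0$ on the interval. Since $w_i^0\ge\mu_0/C$, it follows that $P_i(\theta)=(1+O(\eta))w_i^0$. Also $\mu=\theta^{1/p}=(1+O(\eta))\mu_0$. Hence $P(\theta)\in\mathcal N_{C\eta}(\mu)$.

The curve $P$ is the first step. The second is the segment from its endpoint to $w(\mu_1)$. By Lemma 2.1(iii), both lie in $\mathcal N_\beta$ if $\eta$ is small enough. □

*Proof of Theorem 2.1(ii).* The path is continuous. For any fixed $\mu_0>0$, a sufficiently fine inscribed polygon therefore leads from $w(1)$ to $w(\mu_0)$ within $\mathcal N_\beta$.

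Below a small $\mu_0$, Lemma 4.1 halves a parameter value $\mu'$ in $O(1+(\mu')^{p-1/(d+1)})$ steps. Summing over successive halvings proves the first two cases of the bound.

If $d\ge d^*$, join $w(\mu_0)$ to $\hat w(\mu_0)$ by a segment, and then follow $\hat w$ down to $\mu$. For small fixed $\mu_0$, both steps lie in $\mathcal N_\beta$ by Theorem 4.1 and Lemma 2.1(iii). The curve $\hat w$ lies in an affine subspace of dimension at most $g(p)$. If $D=D(p)$ is finite, then $D\alpha$ and $Dp=D-2D\alpha$ are integers. In that case $\hat w$ is a polynomial of degree at most $D$ in $\mu^{1/D}$. □

## 5. Algorithm.

We now show that a computable method attains the threshold $D(p)$. Taylor steps along a reparametrized path are a known technique [6, 11]. The point here is that the least degree allowed by Theorem 2.1 is enough.

Let $p$ be rational, $D=D(p)$ and $d\ge D$. For $\|\omega\|_\infty<1$, let $w(t,\omega)$ be the positive solution of

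$$\mathcal F_{t^D}(w)=t^D\omega.\tag{5.1}$$

**ALGORITHM 5.1.**

*Step 1.* (Initial step) Choose $1<\rho<(d+1)/D$ and $0<\beta'<\beta<1$. Take $t_0\in(0,1)$ and $w^0\in\mathcal N_{\beta'}(t_0^D)$, and set $k=0$.

*Step 2.* (Expansion) Put $\mu^k=t_k^D$ and $\omega^k=\mathcal F_{\mu^k}(w^k)/\mu^k$. Compute the Taylor polynomial $P_k$ of degree $d$ of $w(\cdot,\omega^k)$ at $t_k$.

*Step 3.* (Update) Set $t_{k+1}=t_k^\rho$ and $w^{k+1}=P_k(t_{k+1})$. Increase $k$ by one and return to Step 2.

Differentiating (5.1) shows that Step 2 requires one factorization of $\nabla\mathcal F_{\mu^k}(w^k)$ and $d$ solves.

**THEOREM 5.1.** *Let the program be solvable, let $p$ be rational, and let $d\ge D(p)$. If $t_0$ is sufficiently small, then Algorithm 5.1 is well-defined, and each iteration is one step of degree $d$ in $\mathcal N_\beta$. Moreover, $\mu^{k+1}=(\mu^k)^\rho$, and $u^k\to u^*$ with R-order at least $\rho$.*

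*Proof.* We first show that the derivative of $w(t,\omega)$ of order $d+1$ in $t$ is bounded, uniformly for small $t>0$ and $\|\omega\|_\infty\le\beta$.

With the exponents of Corollary 4.1, the numbers $D\lambda_i$ are integers between $0$ and $D$. Put

$$T=\mathrm{diag}(t^{D\lambda_i}),\qquad u=T\tilde u,\qquad v=t^DT^{-1}\tilde v.$$

Then $(\tilde u,\tilde v)$ stays in a compact subset of the positive orthant. Define

$$H(t)=\big(I+t^{-D}T(M+t^{Dp}I)T\big)^{-1}.$$

Writing $\omega=(\omega',\omega'')$, we can express (5.1) as

$$\tilde U\tilde v=e+\omega',\qquad H(t)(\tilde u+\tilde v-T\omega'')-\tilde u=t^{-D}H(t)Tq.\tag{5.2}$$

Since $M+t^{Dp}I$ is positive definite,

$$a^TH(t)a\ge\|H(t)a\|^2\qquad\text{for all }a\in R^N.\tag{5.3}$$

Thus $H$ is bounded. It is rational in $t$, so it extends analytically to $t=0$, where (5.3) still holds. The right side of the second equation in (5.2) is also rational. It is bounded because the left side is, so it too extends analytically to $0$.

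A vector $(a,a')$ in the kernel of the Jacobian of (5.2) with respect to $(\tilde u,\tilde v)$ satisfies

$$\tilde v_ia_i+\tilde u_ia_i'=0\quad(i=1,\dots,N),\qquad H(t)(a+a')=a.$$

The last equation and (5.3) give $a^Ta'\ge0$. The others give $a^Ta'=-\sum_i(\tilde v_i/\tilde u_i)a_i^2$. Hence $a=a'=0$.

The Jacobian is therefore nonsingular, also at $t=0$, and its inverse is bounded by compactness. Repeated differentiation of (5.2) bounds the derivatives of $(\tilde u,\tilde v)$ of any fixed order. Since $T$ and $t^DT^{-1}$ are polynomial in $t$, the claim follows.

Put $\delta=d+1-\rho D>0$, and suppose that $w^k>0$ and $\|\omega^k\|_\infty\le\beta$. For $t\in[t_{k+1},t_k]$, Taylor's theorem gives

$$\|P_k(t)-w(t,\omega^k)\|\le Ct_k^{d+1}\le Ct_k^\delta\,t^D.$$

The components of $w(t,\omega^k)$ lie between $t^D/C$ and $C$. So for small $t_0$ we have $P_k(t)>0$ and

$$\|t^{-D}\mathcal F_{t^D}(P_k(t))-\omega^k\|_\infty\le Ct_k^\delta.$$

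Choose $t_0$ so small that $C\sum_kt_k^\delta\le\beta-\beta'$. By induction, all steps lie in $\mathcal N_\beta$. The order of convergence follows from (2.3). □

*Remark 5.1.* For $p=1/3$, degree $3$ gives every order below $4/3$, and degree $6$ gives quadratic convergence. The required size of $t_0$ need not be known. One can start Algorithm 5.1 from successive iterates of the method of [16], run with $\beta'$, and abandon an attempt as soon as it leaves $\mathcal N_\beta$. Only finitely many attempts are abandoned.

## 6. Independent parameters.

It is noted in [16] that $\mu$ and $\theta$ could be chosen independently. In this section a step is a continuous curve $(w_\tau,\mu_\tau,\theta_\tau)$ with $0<\mu_\tau\le\theta_\tau\le1$, and chains start at $\mu=\theta=1$. We write $\sigma=\sqrt{\mu/\theta}$.

**THEOREM 6.1.** *(i) Consider the program*

$$\min\{0:\ x_1-x_2\ge1,\ x\in R_+^3\}.\tag{6.1}$$

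*For every $K\ge1$, a chain of steps of dimension one that stays in $\mathcal V_K(\mu,\theta)$ and ends with $\|x-x^*\|\le\varepsilon$ has $\Omega(\log(1/\varepsilon))$ steps as $\varepsilon\to0$.*

*(ii) For every solvable program and every $\beta\in(0,1)$, the accuracy $\|u-u^*\|\le\varepsilon$ can be reached by $O(\log(1/\varepsilon))$ steps of degree one, and also by $O(1)$ steps of degree two, while keeping $w>0$ and $\|(Uv-\mu e,\ r_\theta(w))\|_\infty\le\beta\mu$.*

*Proof.* (i) On $\mathcal V_K(\mu,\theta)$ we have

$$s_1+s_2=\theta(x_1+x_2)+O(\sigma\theta),\qquad s_3=\theta x_3+O(\sigma\theta).$$

The positive numbers $x_3/\sigma$ and $s_3/(\sigma\theta)$ have bounded difference, and their product is $\asymp1$. Hence $x_3\asymp\sigma$. Since $x_3^*=0$, the chain must end with $\sigma=O(\varepsilon)$.

A direct check gives $\bar x(\theta)=(1/(1+\theta^2),0,0)$. By Lemma 2.1(i), $x_1\asymp1$ and $x_2=O(\sigma)$ for small $\sigma$, uniformly in $\theta$. Consequently,

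$$s_1\asymp\sigma^2\theta,\qquad s_2\asymp\theta,\qquad x_2\asymp\sigma^2,\qquad x_3\asymp\sigma,\qquad s_3\asymp\sigma\theta.\tag{6.2}$$

Apply Lemma 3.2 to the functions $1$, $x_3$ and $x_2$. It shows that below a fixed threshold, each step reduces $\sigma$ by at most a constant factor. This proves (i).

(ii) The first assertion follows from Theorem 2.1(ii) with $p=1/2$, together with (2.3).

For the second, apply Theorem 4.1 with $p=3/4$. Then $\sigma=\mu^{1/8}$, and the six powers of $\mu$ in $\hat w$ are

$$1,\quad\sigma,\quad\sigma^2,\quad\theta,\quad\sigma\theta,\quad\sigma^2\theta.\tag{6.3}$$

Thus $\hat w=W(\sigma,\theta)$ for a polynomial $W$ of degree at most two in $\sigma$ and at most one in $\theta$. By (2.3), the $u$-part of $W(0,0)$ is $u^*$. We now regard $\sigma$ and $\theta$ as independent.

The residual $r_\theta(W)$ is a combination of the monomials $\sigma^i\theta^j$ with $0\le i,j\le2$. For $\theta=\mu^{3/4}$ they become the distinct powers $\mu^{(i+6j)/8}$, and the residual is $o(\mu)$. So only the monomials with $j=2$ occur, and $r_\theta(W)=O(\theta^2)$ for all $\sigma\le1$.

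Consider the region $\sigma\le\eta$, $\theta\le\eta\sigma^2$. There each monomial in (6.3) is at most $\eta$ times its predecessor. Each component of $W$ therefore equals its first nonzero term times $1+O(\eta)$. The first terms of $u_i$ and $v_i$ multiply to $\sigma^2\theta=\mu$, and $\theta^2\le\eta\mu$. For small $\eta$, the required conditions thus hold on the whole region.

As in the proof of Theorem 2.1(ii), a fixed number of segments leads to a point $W(\sigma_0,\theta_0)$ with $(\sigma_0,\theta_0)$ in this region. Let $\sigma_1\le\sigma_0$ be arbitrary, and put $\theta_1=\min\{\theta_0,\eta\sigma_1^2\}$. A segment leads to $W(\sigma_0,\theta_1)$, and a step of degree two then leads to $W(\sigma_1,\theta_1)$, where the error is $O(\sigma_1)$. □

*Remark 6.1.* For $\theta=\mu^p$, the five quantities in (6.2) have the exponents $1$, $p$, $1-p$, $(1-p)/2$ and $(1+p)/2$. These take three distinct values if $p=1/3$, and at least four otherwise. By Lemma 3.2, even in the much larger sets $\mathcal V_K(\mu,\mu^p)$, superlinear convergence on (6.1) needs at least three directions per step, and at least four unless $p=1/3$.

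## 7. Conclusions.

We have determined the best asymptotic rate at which the regularized central path can be followed inside the neighborhood of [16], for every exponent $p$ and every dimension or degree of the steps. The thresholds do not depend on the size of the program, because a single finite set of exponents serves for all solvable programs. Straight steps cannot give superlinear convergence on all programs, even when the two parameters are independent. With the coupling $\theta=\mu^p$, the exponent $p=1/3$ requires the fewest directions.

Two questions remain. When $g(p)<D(p)$, can $g(p)$ directions that give superlinear convergence be computed from a bounded number of Newton systems? And what are the exact thresholds when the residual is only required to be $o(\mu^p)$?
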